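# Optimal Gaussian Approximation for the Distribution of Individual Treatment Effects in Nonseparable Triangular Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical cumulative distribution function (CDF) of estimated individual treatment effects (ITEs) in the triangular model with a binary endogenous treatment and a binary instrument. Ma, Marmer and Yu (2025) proved its weak convergence to a Gaussian process when the ITE is a piecewise monotone function of the disturbance whose pieces share one image. We remove this shape restriction and find the exact rate of the Gaussian approximation. Weak convergence holds on every closed set near which the ITE has a bounded density and, apart from at most two points, nowhere else. Under a Lipschitz condition on the model, the process can be coupled with its limit with a uniform error of order $\log n/\sqrt n$, and no coupling does better. The Komlós–Major–Tusnády rate for observed data therefore survives nonparametric estimation of the ITEs. We also obtain this rate for the quantile process, a Berry–Esseen bound, and bounds on the coverage error of uniform confidence bands.

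**Keywords:** Individual treatment effects, nonparametric triangular models, strong approximation, bootstrap, uniform confidence bands

**JEL classification:** C12, C14, C31, C36

## 1 Introduction

An average treatment effect does not reveal how many people gain from a treatment or how unequal their gains are. Those questions concern the distribution of individual treatment effects (ITEs). Vuong and Xu (2017) identified ITEs in a triangular model with rank invariance, and Feng, Vuong and Xu (2020, FVX hereafter) constructed nonparametric estimates of them, called pseudo ITEs. Ma, Marmer and Yu (2025, MMY hereafter) proved that the centered and scaled empirical CDF of the pseudo ITEs converges weakly to a Gaussian process.

MMY's theorem requires the ITE to be piecewise monotone in the disturbance, with every piece having the same image. This excludes even an asymmetric U-shaped effect. The theorem is confined to inner intervals of the support, and it gives no rate. In this paper, we strengthen it in each of these respects, for the same estimator.

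Our first contribution is to determine where the Gaussian limit holds. Without any shape restriction, it holds uniformly on every closed set that avoids the critical values of the effect function. At a critical value, with at most two exceptions, the estimator is not $\sqrt n$-consistent.

Our second and main contribution is the exact rate. If the primitives are Lipschitz, and always-takers and never-takers are each present at all ranks or at none, the process can be coupled with its Gaussian limit with uniform error $O(\log n/\sqrt n)$. We prove a matching lower bound. Thus estimating the ITEs raises the asymptotic variance, as MMY showed, but does not slow the approach to normality.

Our third contribution concerns inference. We extend the validity of the nonparametric bootstrap to the larger class of models. We also construct a uniform confidence band (UCB) whose coverage error is $n^{-1/3}$ up to logarithms, with an exponent that approaches $1/2$ as the model becomes smoother.

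The paper is related to work on rearranged estimators. The derivative that links an estimated curve to its distribution at regular values is due to Chernozhukov, Fernández-Val and Galichon (2010, Proposition 2); see also Chernozhukov, Fernández-Val and Luo (2018). Our weak limit has that form. Nonstandard behavior is studied by del Barrio, Cuesta-Albertos and Matrán (2022) for Galton's two-sample statistic, and by Dette, Kroll and Volgushev (2026) for flat targets. Ma, Marmer and Yu (2023) treat the density of the ITE.

A second related literature is that on strong approximation. Komlós, Major and Tusnády (1975, KMT hereafter) obtained the rate $\log n/\sqrt n$ for the ordinary empirical process. A quantile process is at distance about $n^{-1/4}$ from its linearization (Kiefer, 1970), so arguments that pass through a Bahadur representation, as MMY's does, cannot be expected to reach the KMT rate. The remedy of approximating an inverse process by a *different* copy of its limit is known for quantile and renewal processes (Csörgő and Révész, 1978; Csörgő, Horváth and Steinebach, 1987). Related approximations exist for two-sample plots (Beirlant and Deheuvels, 1990; Hsieh and Turnbull, 1996) and for density-dependent Markov chains (Kurtz, 1978).

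The pseudo-ITE process involves three nested inversions of dependent processes, and we know of no earlier result that covers it. Our main tool shows that a vector of Brownian bridges, run on a clock perturbed by those same bridges, stays within $O(\log n/\sqrt n)$ of a copy of itself. Its proof combines KMT's dyadic scheme with the path decomposition of Williams (1974).

Section 2 sets out the model and the estimator. Section 3 states the approximation results, Section 4 treats inference, and Section 5 pools covariate cells. All proofs are in the appendices.

**Notation.** We write $\|f\|_{\mathcal V}$ for the supremum of $|f|$ on $\mathcal V$, and omit $\mathcal V$ when it is the whole domain. Lebesgue measure is $\lambda$, and $\mathrm{sgn}(y):=2\cdot\mathbb 1(y>0)-1$. Weak convergence is $\rightsquigarrow$, and $\rightsquigarrow_\dagger$ denotes weak convergence conditional on the data, in probability. A *copy* of a process is a process with the same law. Constants $C$ may change from line to line. They may depend on the model and on the sets under consideration, but not on $n$.

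## 2 Model and estimation of ITEs

### 2.1 Triangular model

The outcome $Y$ and the binary treatment $D$ satisfy
$$Y=g(D,X,\epsilon),\qquad D=\mathbb 1\big(\eta\le s(Z,X)\big).$$
Here $g$ is strictly increasing in the scalar $\epsilon$, the binary instrument $Z$ is independent of $(\epsilon,\eta)$ given $X$, and $X$ has finite support. Until Section 5 we condition on one value of $X$ and suppress it.

Let $U:=F_\epsilon(\epsilon)$ be the individual's rank, and let $q_d$ be the quantile function of the potential outcome $g(d,\epsilon)$. Then $Y=q_D(U)$. Put
$$p_z:=\Pr[Z=z],\quad m_z(u):=\Pr[D=1\mid U=u,Z=z],\quad m:=p_0m_0+p_1m_1,\quad c:=m_1-m_0 .$$
Thus $c(u)$ is the share of compliers at rank $u$.

**Assumption 1 (Model and sampling).** (a) $U$ is uniform on $[0,1]$ and independent of $Z$, and $0<p_1<1$. (b) $q_0$ and $q_1$ have continuous positive derivatives on $[0,1]$, and the end points $q_d(0),q_d(1)$ are known. (c) $m_0$ and $m_1$ are continuous, and $c>0$ on $[0,1]$. (d) The observations $(Y_i,D_i,Z_i)$, $i=1,\dots,n$, are i.i.d.

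This expresses MMY's Assumptions 1 and 3 in terms of ranks. We read their regularity conditions as including $\partial g/\partial\epsilon>0$ and continuity in $\epsilon$ of the density of $(\epsilon,D)$ given $Z$. These properties underlie the continuous, bounded densities with which they work.

The next assumption is used only for rates.

**Assumption 2 (Lipschitz condition).** The functions $q_0',q_1',m_0,m_1$ are Lipschitz. Each of $m_0$ and $1-m_1$ is either positive on $[0,1]$ or identically zero.

One-sided noncompliance, as in MMY's 401(k) application, is allowed.

### 2.2 ITEs and their estimation

The ITE is $\Delta=\delta(U)$, where $\delta:=q_1-q_0$. FVX estimate the counterfactual mapping $\phi_d:=q_d\circ q_{1-d}^{-1}$ as follows. Let
$$\rho_d(y',y):=\mathbb 1(D=d)\,|Y-y'|-\mathbb 1(D=1-d)\,\mathrm{sgn}(Y-y)\,y',$$
and let $\widehat{\mathrm E}^{(-i)}$ denote sample means without observation $i$. Then $\widehat\phi_d^{(-i)}(y)$ is any measurable minimizer over $y'\in[q_d(0),q_d(1)]$ of
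$$\widehat{\mathrm E}^{(-i)}[\rho_d(y',y)\mid Z=d]-\widehat{\mathrm E}^{(-i)}[\rho_d(y',y)\mid Z=1-d].\tag{1}$$
The pseudo ITEs are
$$\widehat\Delta_i:=D_i\big(Y_i-\widehat\phi_0^{(-i)}(Y_i)\big)+(1-D_i)\big(\widehat\phi_1^{(-i)}(Y_i)-Y_i\big).$$

### 2.3 Empirical CDF and quantile function of pseudo ITEs

Let $F$ and $Q$ be the CDF and quantile function of $\Delta$, and let $\widehat F$ and $\widehat Q$ be their empirical counterparts based on the $\widehat\Delta_i$. Define
$$S_F:=\sqrt n(\widehat F-F),\qquad S_Q:=\sqrt n(\widehat Q-Q).$$

A number $v$ is a *critical value* if $\delta(u)=v$ and $\delta'(u)=0$ for some $u\in[0,1]$. All other real numbers are *regular values*. Near a regular value, $\Delta$ has the bounded density
$$f(v)=\sum_{u:\,\delta(u)=v}|\delta'(u)|^{-1}.$$
At a critical value, $\{F(v+r)-F(v-r)\}/r\to\infty$ as $r\downarrow0$. So $v$ is regular exactly when $\Delta$ has a bounded density near $v$.

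A *regular inner interval* is a compact interval in the support of $\Delta$, possibly a single point, that contains no critical value and neither $\delta(0)$ nor $\delta(1)$. On such an interval, the solutions of $\delta(u)=v$ form finitely many $C^1$ branches $u_j(v)$ with disjoint ranges in $(0,1)$.

## 3 Asymptotic properties

### 3.1 Gaussian approximation of the empirical CDF

Let $\mathbb B_1$ and $\mathbb B_2$ be independent standard Brownian bridges. Define
$$a:=\frac{(1-m)q_1'+mq_0'}{c\sqrt{p_0p_1}},\qquad \mathbb G:=-\delta'\,\mathbb B_1+a\,\mathbb B_2,\tag{2}$$
and, for regular $v$,
$$\mathbb F(v):=-\sum_{u:\,\delta(u)=v}\frac{\mathbb G(u)}{|\delta'(u)|}.\tag{3}$$

We first outline the argument, which has three steps.

1. The first-order condition for (1) gives the observed and imputed outcomes of each individual nearly the same estimated rank among compliers. Recovering the outcomes from that rank inverts an empirical process.
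2. Sorting individuals by that rank is a second inversion.
3. Locating the points where the resulting curve of effects crosses a level $v$ is a third.

Each inversion evaluates a Gaussian process at arguments displaced by about $n^{-1/2}$. Ignoring the displacement would cost about $n^{-1/4}$. Instead, we replace the displaced process by a new copy of the original one, at a cost of $\log n/\sqrt n$.

The first two steps describe all the pseudo ITEs at once, whatever the shape of $\delta$.

**Proposition 1.** *Suppose that Assumption 1 holds. The sample can be coupled with a copy $\mathbb G_n$ of $\mathbb G$ and a random permutation $\iota$ of $\{1,\dots,n\}$ so that*
$$R_n:=\sup_{0<\tau\le1}\Big|\widehat\Delta_{\iota(\lceil n\tau\rceil)}-\delta(\tau)-n^{-1/2}\mathbb G_n(\tau)\Big|=o_p(n^{-1/2}).$$
*If Assumption 2 also holds, the coupling can be chosen so that $\Pr[R_n>C\log n/n]\le C/n$.*

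The third step gives the main result.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\mathcal V\subseteq\mathbb R$ be a closed set of regular values.*

*(i) $S_F\rightsquigarrow\mathbb F$ in $\ell^\infty(\mathcal V)$, and $\mathbb F$ is a tight Gaussian process.*

*(ii) If $v$ is a critical value other than $\delta(0)$ and $\delta(1)$, then $S_F(v)$ is not bounded in probability.*

*Suppose in addition that Assumption 2 holds.*

*(iii) For every $n\ge2$, the sample can be coupled with a copy $\mathbb F_n$ of $\mathbb F$ so that*
$$\Pr\Big[\|S_F-\mathbb F_n\|_{\mathcal V}>C\,\frac{\log n}{\sqrt n}\Big]\le\frac Cn .$$

*(iv) If $\mathcal V$ contains a nondegenerate interval of the support of $\Delta$, there is $\varepsilon>0$ such that, for every sequence of couplings with copies $\mathbb F_n$ of $\mathbb F$,*
$$\Pr\Big[\|S_F-\mathbb F_n\|_{\mathcal V}>\varepsilon\,\frac{\log n}{\sqrt n}\Big]\to1 .$$

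**Remark 1.** Part (i) contains Theorem 1 of MMY. Their variance formula involves the derivatives of the inverse branches of the effect function, so it presupposes $\delta'\ne0$ inside each monotone piece. Since their pieces share one image, every inner interval then consists of regular values. The $\mathbb B_1$ and $\mathbb B_2$ parts of (3) have the laws of their processes $\mathbb F_1$ and $\mathbb F_2$. Part (ii), applied to $\delta(u)=(u-1/2)^3$ at $v=0$, shows that the presupposition cannot be dropped.

**Remark 2.** The effect $\delta(u)=(u-1/3)^2$ violates MMY's shape restriction. Theorem 1 covers every closed set that excludes $0$. Such a set may include $1/9$, where the density jumps, and the upper end point $4/9$.

Proposition 1 also applies where the Gaussian limit fails. If $\delta\equiv0$, it gives $\widehat F(0)\rightsquigarrow\lambda\{\mathbb B_2\le0\}$, which is uniform on $[0,1]$ by Lévy's occupation law. This is the counterpart of the classical null distribution of Galton's statistic.

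**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and $\mathcal V$ is a regular inner interval. Then*
$$\sup_{x}\Big|\Pr\big[\|S_F\|_{\mathcal V}\le x\big]-\Pr\big[\|\mathbb F\|_{\mathcal V}\le x\big]\Big|\le C\,\frac{\log n}{\sqrt n}.$$

### 3.2 Gaussian approximation of the empirical quantiles

Let $\mathbb Q(\tau):=-\mathbb F(Q(\tau))/f(Q(\tau))$. Passing from the CDF to the quantile function is one more inversion, and it preserves the rate.

**Corollary 2.** *Suppose that Assumptions 1 and 2 hold. Let $\mathcal T\subset(0,1)$ be a compact interval such that $Q(\mathcal T)$ is a regular inner interval. The sample can be coupled with a copy $\mathbb Q_n$ of $\mathbb Q$ so that*
$$\Pr\big[\|S_Q-\mathbb Q_n\|_{\mathcal T}>C\log n/\sqrt n\big]\le C/n.$$

## 4 Bootstrap inference

### 4.1 Constructing bootstrap UCBs

MMY resample the observations with replacement and recompute the estimator, obtaining $\widehat F^\dagger$. They take critical values from $S_F^\dagger:=\sqrt n(\widehat F^\dagger-\widehat F)$. Corollary 1 suggests the alternative of simulating the Gaussian limit with estimated coefficients.

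Let $f_{dz}(y)$ be the derivative of $\Pr[Y\le y,D=d\mid Z=z]$ on $[q_d(0),q_d(1)]$. With all integrals starting at the lower end points, put $\Gamma_d(y):=\int^y(f_{dd}-f_{d,1-d})$. Since $\Gamma_d(q_d(u))=\int_0^uc$, we have
$$\begin{gathered}\phi_1=\Gamma_1^{-1}\circ\Gamma_0,\qquad q_0^{-1}(y)=\sum_zp_z\Big\{\int^yf_{0z}+\int^{\phi_1(y)}f_{1z}\Big\},\\ q_1=\phi_1\circ q_0,\qquad m_z=(f_{1z}\circ q_1)\,q_1' .\end{gathered}\tag{4}$$

**Algorithm 1 (Gaussian bootstrap UCB for the CDF).** Step 1: Estimate $p_z$ by its sample frequency, and estimate the $f_{dz}$ by continuous functions $\widetilde f_{dz}$ with $\sum_d\int\widetilde f_{dz}=1$. Step 2: Insert these in (4) and (2) to obtain $\widetilde\delta$ and $\widetilde a$. Step 3: Using Brownian bridges independent of the data, form $\widetilde{\mathbb F}$ from (2) and (3) with $(\widetilde\delta,\widetilde a)$ in place of $(\delta,a)$. Step 4: Let $\widetilde s_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of $\|\widetilde{\mathbb F}\|_{\mathcal V}$, and return the band $\widehat F(v)\pm\widetilde s_{1-\alpha}/\sqrt n$, $v\in\mathcal V$.

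If a step is undefined, return the trivial band $[0,1]$.

### 4.2 Asymptotic validity

**Theorem 2.** *(i) Under Assumption 1, $S_F^\dagger\rightsquigarrow_\dagger\mathbb F$ in $\ell^\infty(\mathcal V)$ for every closed set $\mathcal V$ of regular values.*

*(ii) Suppose that Assumptions 1 and 2 hold, $\mathcal V$ is a regular inner interval, and $\alpha\in(0,1)$. Suppose that $\Pr[\max_{d,z}\|\widetilde f_{dz}-f_{dz}\|>r_n]\le C/n$, where $\sqrt{\log n/n}\le r_n\to0$. Then*
$$\Big|\Pr\big[\|S_F\|_{\mathcal V}\le\widetilde s_{1-\alpha}\big]-(1-\alpha)\Big|\le Cr_n\sqrt{\log n}.$$

**Remark 3.** Under Assumption 2 the $f_{dz}$ are Lipschitz. By Bernstein's inequality, normalized, linearly interpolated histograms achieve $r_n=C(\log n/n)^{1/3}$. If the $f_{dz}$ are Hölder of order $k\ge1$, the usual boundary-corrected kernel estimators achieve $r_n=C(\log n/n)^{k/(2k+1)}$.

Unlike MMY's band, Algorithm 1 requires a bandwidth. We claim no rate for the nonparametric bootstrap, whose distributional error is about $n^{-1/4}$ even for a single sample quantile (Singh, 1981).

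## 5 Extensions

Suppose that the sample is drawn from a group of covariate cells with population shares $w_x>0$, and that pseudo ITEs are computed cell by cell. Let $F_x$ and $\mathbb F_x$ refer to cell $x$, and let $S_F$ now refer to the pooled CDF $\sum_xw_xF_x$.

**Corollary 3.** *Suppose that Assumptions 1 and 2 hold in every cell, and that the closed set $\mathcal V$ is regular for every cell. Then Theorem 1(iii) holds with limit $\sum_x(\sqrt{w_x}\,\mathbb F_x+N_xF_x)$. Here $(N_x)$ is a centered normal vector with covariances $w_x\mathbb 1(x=x')-w_xw_{x'}$, and this vector and the processes $\mathbb F_x$ are mutually independent.*

The end points of one cell's support typically lie inside the pooled support. Corollary 3 allows $\mathcal V$ to contain them whenever they are regular.

## Appendix A Random time changes of Brownian bridges

Throughout the appendices,
$$t:=n^{-1/2},\qquad L:=\sqrt{\log n}.$$
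We may assume that $n$ is large. "Whp" means outside an event of probability at most $C/n$. We write $x\approx y$ if $|x-y|\le Ct^2L^2$, uniformly in all arguments. Probability spaces are enlarged as needed, and standard bridges are extended by zero outside $[0,1]$.

For a function $f$ on $[0,1]$, let $\mathrm{osc}_If$ be its oscillation on $I\cap[0,1]$. Define the seminorm $[f]$ by
$$[f]^2:=\sup_{u\in[0,1]}\ \sum_{j=0}^{\lceil\log_2n\rceil}2^j\big(\mathrm{osc}_{[u-2^{-j},\,u+2^{-j}]}f\big)^2 .$$
Call $f$ *tame* if $\|f\|+[f]\le CL$. Up to a change of constant, tameness is preserved by sums, by multiplication with a fixed Lipschitz function, and by a fixed Lipschitz change of variable.

A tame $f$ satisfies $|f(u)-f(u')|\le CL(|u-u'|^{1/2}+t)$, and hence
$$t\,|f(u)-f(u')|\le\tfrac12|u-u'|+Ct^2L^2.\tag{A.1}$$
In particular, $u\approx u'$ implies $tf(u)\approx tf(u')$. Also, $\Theta(u):=u+tf(u)$ is nearly increasing:
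$$\Theta(u')-\Theta(u)\ge\tfrac12(u'-u)-Ct^2L^2\qquad(u\le u').\tag{A.2}$$

**Lemma 1.** *A standard Brownian bridge is tame whp.*

*Proof.* Write the bridge as $W(u)-uW(1)$, with $W$ a two-sided Brownian motion. Since $\|W\|_{[0,1]}\le CL$ whp, it suffices to bound $[W]$. For fixed $u$, let $S_u(f)^2$ be the sum defining $[f]^2$, taken over the full intervals $[u-2^{1-j},u+2^{1-j}]$. By scaling, $\mathrm E\,S_u(W)^2\le CL^2$.

Suppose $\int f'^2\le1$, and let $a_i$ be the $L^2$ norm of $f'$ on $\{x:2^{-i}<|x-u|\le2^{1-i}\}$. By Cauchy–Schwarz, $2^{j/2}$ times the $j$-th oscillation is at most $C\sum_{i\ge j}2^{(j-i)/2}a_i$. Young's convolution inequality gives $S_u(f)\le C$.

Thus $S_u$ is $C$-Lipschitz in the Cameron–Martin norm, and Gaussian concentration yields $\Pr[S_u(W)>CL]\le n^{-2}$. Take a union bound over a grid of mesh $2^{-\lceil\log_2n\rceil}$. The doubled intervals around the nearest grid point contain the original intervals around any $u$. ∎

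The next lemma splits a bridge where it meets a steep line, and bounds the cost of making both pieces Brownian bridges again.

**Lemma 2.** *Let $\beta$ be a Brownian bridge from $(u_0,x_0)$ to $(u_1,x_1)$, with $s:=u_1-u_0>0$. Consider the line $u+\vartheta x=w$, and suppose that the gaps*
$$h_0:=w-u_0-\vartheta x_0,\qquad h_1:=u_1+\vartheta x_1-w$$
*are positive. Let $(u_0+T,x_*)$ be the first point where the graph of $\beta$ meets the line. Put $M:=2\sqrt{h_0h_1/s}\,/|\vartheta|$, and define $N^*$ by*
$$x_*=x_0+\frac Ts(x_1-x_0)+\sqrt{\frac{T(s-T)}s}\;N^*.\tag{A.3}$$
*There exist a standard normal variable $N$, a path $\beta^*$, and a process $\gamma=(\gamma_1,\gamma_2,\gamma_3)$ with the following properties.*

*(a) $N$ is a function of $(T,x_*)$, and $|N^*-N|\le2/M$ whenever $M\ge4(1+|N|)$.*

*(b) Given $(T,x_*)$, $\gamma$ is a three-dimensional Brownian bridge from $0$ to $0$ on $[0,T]$. Given $(T,x_*,\gamma_2,\gamma_3)$, the path $\beta^*$ joins the three points by two independent Brownian bridges.*

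*(c) $\beta^*=\beta$ after time $u_0+T$. For $0\le r<T$, we have $|\beta-\beta^*|(u_0+r)\le2|\gamma(r)|$. Moreover, with $\mu(r):=h_0(T-r)/(|\vartheta|T)$,*
$$|\beta-\beta^*|(u_0+r)\le\frac{\gamma_2(r)^2+\gamma_3(r)^2}{\mu(r)}\qquad\text{if }|\gamma_1(r)|\le\mu(r)/2 .$$

*Proof.* If $\vartheta=0$, then $T$ is nonrandom. Take $N=N^*$, $\beta^*=\beta$, and an independent $\gamma$.

Otherwise we may assume $\vartheta>0$, by reflection. Put $\mu_i:=h_i/\vartheta$. The process
$$R(r):=(w-u_0-r)/\vartheta-\beta(u_0+r)$$
is a Brownian bridge from $\mu_0$ to $-\mu_1$ on $[0,s]$, and $T$ is its first zero. For a Brownian motion $W$,
$$R(r)=(1-r/s)\{\mu_0-\mu_1\rho-\sqrt s\,W(\rho)\},\qquad\rho=r/(s-r).$$
So $\rho_*:=T/(s-T)$ is the time at which $\mu_1\rho+\sqrt sW(\rho)$ first reaches $\mu_0$. Moreover, $N^*=(\mu_0-\mu_1\rho_*)/\sqrt{s\rho_*}$, which is a decreasing function of $\rho_*$.

Let $\bar\Phi$ and $\varphi$ be the standard normal tail and density. The first-passage formula for Brownian motion with drift gives
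$$\Pr[N^*\ge z]=\bar\Phi(z)+e^{M^2/2}\,\bar\Phi\big(\sqrt{z^2+M^2}\big).$$
By Mills' inequality, the last term lies in $[0,\varphi(z)/M]$. Let $N$ be the increasing transformation of $N^*$ that is standard normal. Then $N\le N^*$. If $M\ge4(1+|N|)$ and $z=N+2/M$, then $\varphi\ge\varphi(z)/2$ on $[N,z]$. Hence $\bar\Phi(z)+\varphi(z)/M\le\bar\Phi(N)$, so $N^*\le z$. This proves (a).

Brownian motion started at $\mu_0$ and conditioned to hit zero first at time $T$ is a three-dimensional Bessel bridge from $\mu_0$ to $0$. That is, it is distributed as the norm of a three-dimensional Brownian bridge from $(\mu_0,0,0)$ to the origin (Williams, 1974; Revuz and Yor, 1999, Chapters VII and XI). The same is true of $R$ on $[0,T]$, because the likelihood ratio of the bridge to Brownian motion up to time $T$ depends only on $T$. By the strong Markov property, $R$ on $[T,s]$ is a conditionally independent Brownian bridge.

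We may therefore write $R=|(\mu+\gamma_1,\gamma_2,\gamma_3)|$ on $[0,T]$. Define $\beta^*$ by replacing $R$ with $R^*:=\mu+\gamma_1$ on that interval. This gives (b). Finally, $0\le R-R^*\le2|\gamma|$, and $R-R^*\le(\gamma_2^2+\gamma_3^2)/(2R^*)$ when $R^*>0$. This gives (c). ∎

**Lemma 3.** *Let $B$ be a standard Brownian bridge and $A$ a fixed Lipschitz function. Let $b$ be nonrandom and tame, with $b(0)=b(1)=0$. There is a standard Brownian bridge $\widetilde B$ such that whp*
$$\sup_{\ell\in[0,1]}\Big|B\big(\ell-t\{A(\ell)\widetilde B(\ell)+b(\ell)\}\big)-\widetilde B(\ell)\Big|\le CtL^2 .$$

*Proof.* Let $\Lambda$ be a large constant, and let $J$ be the largest integer with $2^{-J}\ge\Lambda t^2L^2$. In Steps 1–3, the constants $C$ do not depend on $\Lambda$.

*Step 1: construction.* At stage $j\le J$ we have knots $(u(\ell),x(\ell))$ for $\ell\in2^{-j}\mathbb Z\cap[0,1]$, with $u(\ell)$ increasing and
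$$u(\ell)+tA(\ell)x(\ell)=\ell-tb(\ell).\tag{A.4}$$
We also have a path $B^j$ and a $\sigma$-field $\mathcal F_j$, given which $B^j$ joins consecutive knots by independent Brownian bridges. We start with $B^0=B$ and the knots $(0,0)$ and $(1,0)$.

Let $I=[\ell_0,\ell_1]$ be a dyadic interval of length $h=2^{-j}$, $j<J$, with midpoint $\ell_*$. Apply Lemma 2 to the corresponding piece of $B^j$, with $\vartheta=tA(\ell_*)$ and $w=\ell_*-tb(\ell_*)$. Do this independently for all such $I$. We obtain the new knots, normal variables $N_I$, and the path $B^{j+1}$. Form $\mathcal F_{j+1}$ by adjoining the variables $(T,x_*,\gamma_2,\gamma_3)$ of these splits to $\mathcal F_j$.

If some gap at stage $j$ is not positive, stop instead. Draw independently all $N_I$ that the procedure does not produce. Stopping at stage $j$ is $\mathcal F_j$-measurable, so the $N_I$ are i.i.d. standard normal. Lévy's recursion
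$$\widetilde B(\ell_*)=\tfrac12\{\widetilde B(\ell_0)+\widetilde B(\ell_1)\}+\tfrac12\sqrt h\,N_I$$
therefore defines a standard bridge. We work on the event that $B$ and $\widetilde B$ are tame.

*Step 2: the knots follow $\widetilde B$.* We show by induction on the stage that the procedure does not stop and that
$$|x(\ell)-\widetilde B(\ell)|\le\sqrt\Lambda\,tL^2.\tag{A.5}$$
For a dyadic interval $I$ of length $h\ge2^{-J}$, put
$$\nu_I:=1+h^{1/2}L+h^{-1/2}\big\{\mathrm{osc}_I\widetilde B+\mathrm{osc}_Ib+\sqrt\Lambda\,tL^2\big\}.$$
By tameness and the choice of $J$, every nested chain of such intervals satisfies
$$\sum_I\nu_I^2\le CL^2.\tag{A.6}$$
In particular, $t\nu_I/\sqrt h\le C/\sqrt\Lambda$, which is as small as we wish.

Suppose that (A.5) holds at the end points of $I$. By (A.4),
$$h_0=h/2-t\{b(\ell_*)-b(\ell_0)\}-t\{A(\ell_*)-A(\ell_0)\}\,x(\ell_0),$$
and similarly for $h_1$. Also, $s=h_0+h_1-\vartheta\{x(\ell_1)-x(\ell_0)\}$. Hence
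$$\begin{gathered}|N_I|+h^{-1/2}|x(\ell_1)-x(\ell_0)|\le C\nu_I,\\ |h_0-h/2|+|h_1-h/2|+|s-h|\le Ct\nu_I\sqrt h .\end{gathered}$$
For large $\Lambda$, the gaps are therefore positive and $M\ge\sqrt h/(Ct)\ge4(1+|N_I|)$. Lemma 2(a) gives $|N^*-N_I|\le Ct/\sqrt h$.

The new knot lies on the line, so (A.3) implies
$$(T/s)(h_0+h_1)+\vartheta\sqrt{T(s-T)/s}\;N^*=h_0 .$$
Thus $|T/s-1/2|\le Ct\nu_I/\sqrt h$. Inserting these bounds in (A.3), we find
$$\Big|x(\ell_*)-\tfrac12\{x(\ell_0)+x(\ell_1)\}-\tfrac12\sqrt h\,N_I\Big|\le Ct\nu_I^2 .$$
So the error $x-\widetilde B$ at a midpoint is the average of the errors at the end points, plus a term bounded by $Ct\nu_I^2$. Consequently, the error at any knot $\ell$ is at most $Ct\sum\nu_I^2$, where the sum runs over the intervals already split that contain $\ell$ in their interior. By (A.6), this is at most $CtL^2$. Taking $\Lambda$ large closes the induction.

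The same bounds show that consecutive final knots are between $2^{-J-1}$ and $2^{-J+1}$ apart in time.

*Step 3: $B^J$ stays close to $B$.* There are at most $n$ splits. By the reflection principle and a union bound over splits and dyadic values of $T-r$, whp every split satisfies
$$|\gamma(r)|\le CL\big(\sqrt{T-r}+t\big)\quad\text{for all }r\le T.$$
Step 2 gives $\mu(r)\ge(T-r)/(Ct)$. Hence $|\gamma_1(r)|\le\mu(r)/2$ unless $T-r\le C_1t^2L^2$, for a constant $C_1$ that does not depend on $\Lambda$.

In this exceptional zone next to the new knot, Lemma 2(c) bounds the change in the path by $CtL^2$. If $\Lambda>2C_1$, the exceptional zones of all the knots are disjoint. Each time $u$ therefore belongs to at most one of them, and Lemma 2(c) gives
$$|B^J(u)-B(u)|\le CtL^2+Ct\sum_{j<J}E_j(u).$$
Here $E_j(u):=\{\gamma_2(r)^2+\gamma_3(r)^2\}/(T-r)$ if $u$ lies at position $r<T$ in a piece split at stage $j$, and $E_j(u):=0$ otherwise.

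For fixed $u$, the variable $E_j(u)$ is $\mathcal F_{j+1}$-measurable. Given $\mathcal F_j$, it is stochastically dominated by a $\chi^2_2$ variable. Hence
$$\mathrm E\exp\Big\{\tfrac14\sum_{j<J}E_j(u)\Big\}\le2^J\le n .$$
By Markov's inequality and a union bound, whp $|B^J(u)-B(u)|\le CtL^2$ for all $u\in\{0,1/n,\dots,1\}$.

*Step 4: interpolation.* Each piece of $B^J$ is conditionally a bridge of duration $O(t^2L^2)$. By (A.5), its end values differ by $O(tL^2)$. So whp every piece has oscillation $O(tL^2)$.

Given $\ell$, choose a knot index $\ell'$ within $2^{-J}$ of $\ell$, and a point $u=i/n$ within $1/n$ of $u(\ell')$. Then $B(u)$, $B^J(u)$, $x(\ell')$, $\widetilde B(\ell')$ and $\widetilde B(\ell)$ all differ by $O(tL^2)$. By (A.4), (A.5) and (A.1),
$$u\approx\ell-t\{A(\ell)\widetilde B(\ell)+b(\ell)\}.$$
Applying (A.1) to $B$ finishes the proof. ∎

The construction depends measurably on finitely many values of $b$, and its constants depend on $b$ only through the tameness constant. It can therefore be applied conditionally when $b$ is random, independent of $B$, and tame whp. Where $b$ is not tame, we take $\widetilde B=B$.

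For the vector version, say that $\xi=(\xi_1,\dots,\xi_k)$ is *of bridge type* if
$$\xi_j=\sigma_j\,B_j\circ H_j+g_j^\top\Xi .$$
Here the $B_j$ are independent standard bridges, and $\Xi$ is a Gaussian vector independent of them. The $\sigma_j$ are constants, the $g_j$ are Lipschitz, and the $H_j$ are bijections of $[0,1]$ with positive Lipschitz derivatives.

A *clock perturbation on* $S\subseteq\{1,\dots,k\}$ is a process
$$\zeta(u;\xi)=A(u)^\top\xi_S(u)+g(u)^\top\Xi$$
that has Lipschitz coefficients $A,g$ and vanishes at $u=0$ and $u=1$. By Lemma 1, the coordinates of $\xi$ and any given clock perturbation are tame whp.

**Lemma 4.** *Let $\xi$ be of bridge type and let $\zeta$ be a clock perturbation on $S$. There is a process $\widetilde\xi$ such that $(\widetilde\xi,\Xi)$ is a copy of $(\xi,\Xi)$, $\widetilde\xi_j=\xi_j$ for $j\notin S$, and whp, for all $u,\ell\in[0,1]$,*
$$u+t\zeta(u;\xi)\approx\ell\quad\Longrightarrow\quad u\approx\ell-t\zeta(\ell;\widetilde\xi)\ \text{ and }\ t\xi_S(u)\approx t\widetilde\xi_S(\ell).\tag{A.7}$$
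*The constants in the conclusion depend on the constant in the premise.*

*Proof.* Condition on $\Xi$ and on the bridges outside $S$, and let $X:=(B_j\circ H_j)_{j\in S}$. We claim that, for every Lipschitz $A$ and every tame $b$ vanishing at $0$ and $1$, there is a copy $\widetilde X$ of $X$ such that whp
$$tX\circ\Psi\approx t\widetilde X,\qquad\Psi:=\mathrm{id}-t(A^\top\widetilde X+b).\tag{A.8}$$

First let $X=B\circ H$ be scalar, and extend $H$ linearly outside $[0,1]$. Taylor's theorem gives $H\circ\Psi\approx H-tH'(A\widetilde X+b)$. Apply Lemma 3 with coefficients $(H'A)\circ H^{-1}$ and $(H'b)\circ H^{-1}$, and put $\widetilde X=\widetilde B\circ H$. Then (A.1) gives (A.8).

Next suppose that only one coordinate $A_j$ of $A$ is nonzero. Construct $\widetilde X_j$ by the scalar case. Given $(X_j,\widetilde X_j)$, apply the scalar case independently to each other coordinate, with coefficients $0$ and $A_j\widetilde X_j+b$. The conditional laws of the resulting coordinates do not depend on $(X_j,\widetilde X_j)$. So $\widetilde X$ is a copy of $X$ and satisfies (A.8).

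In general, use induction on the number of nonzero coordinates. Write $A=A^\circ+A^\bullet$, where $A^\bullet$ has one nonzero coordinate and $A^\circ$ has the rest. Apply the claim to $X$ with $(A^\circ,0)$, obtaining $X^\circ$ and $\Psi^\circ$. Then apply it to $X^\circ$ with $(A^\bullet,b)$, obtaining $\widetilde X$ and $\Psi^\bullet$. Set $\Psi^\circ=\mathrm{id}$ outside $[0,1]$. Then
$$\Psi^\circ\circ\Psi^\bullet\approx\Psi^\bullet-t(A^\circ)^\top\widetilde X=\Psi,\qquad tX\circ\Psi\approx tX^\circ\circ\Psi^\bullet\approx t\widetilde X .$$
This proves the claim.

Now write $\zeta(\cdot;\xi)=A^\top X+b$, with $A$ rescaled and $b$ a function of $\Xi$. Define $\widetilde\xi$ by replacing $X$ with $\widetilde X$. The conditional law of $\widetilde X$ is that of $X$, so $\widetilde\xi$ has the required law.

Let $\bar\Psi$ be $\Psi$ truncated to $[0,1]$. By (A.2), $\bar\Psi\approx\Psi$. By (A.8) and Lipschitz continuity of the coefficients, $t\xi_S\circ\bar\Psi\approx t\widetilde\xi_S$. Therefore $\bar\Psi(\ell)+t\zeta(\bar\Psi(\ell);\xi)\approx\ell$. By (A.2), every $u$ satisfying the premise of (A.7) has $u\approx\bar\Psi(\ell)$. Now (A.1) gives the conclusion. ∎

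## Appendix B Proofs of Proposition 1 and Theorem 1

Let $H_{dz}(u):=\Pr[U\le u,D=d,Z=z]$, and let $\widehat H_{dz}$ be its empirical counterpart. We start from the relation
$$\widehat H_{dz}\approx H_{dz}+t\xi_{dz},\tag{B.1}$$
which we use in two settings.

*Strong setting (Assumptions 1 and 2).* KMT couple the uniform empirical process $\alpha_n$ with a standard bridge $B$ so that
$$\Pr\big[\|\alpha_n-B\|>(C\log n+x)/\sqrt n\big]\le Ce^{-x/C}\qquad(x>0).$$
Apply this to the continuously distributed variable $U+2D+4Z$. Then (B.1) holds whp, where $\xi$ is the Gaussian limit of the empirical process. Its coordinates are increments of $B$ within non-overlapping intervals of lengths $H_{dz}(1)$. After cells of probability zero are dropped, Assumption 2 shows that $\xi$ is of bridge type with $\Xi=\xi(1)$. All statements in this setting hold whp.

*Weak setting (Assumption 1).* Here $\approx$ means equality up to a uniform $o(t)$. We take any nonrandom sequence of samples, with ties allowed, that satisfies (B.1) for a continuous $\xi$ with $\xi(0)=0$. By uniform continuity, (A.1) and (A.2) hold for every continuous $f$, with $o(t)$ in place of $Ct^2L^2$. Likewise, (A.7) holds with $\widetilde\xi=\xi$ for continuous coefficients.

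The weak setting can be realized almost surely. Indeed, there are versions of the uniform empirical processes that converge uniformly, almost surely, to a bridge (Shorack and Wellner, 1986, Theorem 3.1.1).

In both settings, the first-order Taylor expansions below have remainders $\approx0$. One argument therefore covers both.

**Proof of Proposition 1.** *Step 1: the first-order condition.* Let $\pi(0):=1/p_0$ and $\pi(1):=-1/p_1$, and let $\widehat\pi$ be the version based on sample frequencies. Put $\xi_{\cdot z}:=\xi_{0z}+\xi_{1z}$ and
$$\beta_1(u):=\sum_z\xi_{\cdot z}(u),\qquad\beta_2(u):=\sum_z\pi(z)\{\xi_{\cdot z}(u)-u\,\xi_{\cdot z}(1)\}.$$
For Gaussian $\xi$, these are the limiting empirical processes indexed by $\mathbb 1(U\le u)-u$ and by $\{\mathbb 1(U\le u)-u\}\pi(Z)$. We have $\mathrm E\,\pi(Z)=0$ and $\mathrm E\,\pi(Z)^2=1/(p_0p_1)$, and $U$ is independent of $Z$. So $\beta_1$ and $\sqrt{p_0p_1}\,\beta_2$ are independent standard bridges. Write $\mathbb G(\cdot;\xi)$ and $\mathbb F(\cdot;\xi)$ for (2) and (3) formed from them.

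Define
$$\widehat K_d:=(-1)^d\sum_z\widehat\pi(z)\widehat H_{dz},\qquad K(u):=\int_0^uc,$$
and extend $K$ linearly outside $[0,1]$. By (B.1), $\widehat K_d\approx K+t\kappa_d$, where
$$\kappa_d(u):=(-1)^d\sum_z\pi(z)\big\{\xi_{dz}(u)-H_{dz}(u)\,\xi_{\cdot z}(1)/p_z\big\}.$$
Since $\kappa_0-\kappa_1=\beta_2$, the number $\bar\kappa:=\kappa_d(1)/K(1)$ does not depend on $d$. Put
$$\zeta_d:=(\kappa_d-\bar\kappa K)/c,\qquad\Theta_d:=\mathrm{id}+t\zeta_d .$$
Then $\zeta_d$ is a clock perturbation on the cells with $D=d$, and
$$\zeta_0-\zeta_1=\beta_2/c,\qquad\widehat K_d\approx(1+t\bar\kappa)\,K\circ\Theta_d.\tag{B.2}$$

Let $U_{di}:=U_i$ if $D_i=d$, and $U_{di}:=q_d^{-1}(\widehat\phi_d^{(-i)}(Y_i))$ otherwise. Thus $\widehat\Delta_i=q_1(U_{1i})-q_0(U_{0i})$.

Take $d=1-D_i$ and $y=Y_i$. Direct differentiation shows that the right and left derivatives of (1) at $y'=q_d(u)$ are
$$2\big\{\widehat K_d^{(-i)}(u)-\widehat K_{1-d}^{(-i)}(U_i)\big\}\quad\text{and}\quad2\big\{\widehat K_d^{(-i)}(u-)-\widehat K_{1-d}^{(-i)}(U_i)\big\}.$$
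Omitting one observation changes $\widehat K_0$ and $\widehat K_1$ by $O(1/n)$. By optimality and (B.2), the following hold up to errors $\approx0$:
$$\Theta_d(U_{di})\ge\Theta_{1-d}(U_i)\ \text{ if }U_{di}<1,\qquad\Theta_d(U_{di})\le\Theta_{1-d}(U_i)\ \text{ if }U_{di}>0 .$$
If $U_{di}\in\{0,1\}$, the missing inequality follows from (A.2), because both maps fix $0$ and $1$. Hence there are $\ell_i\in[0,1]$ with
$$\Theta_0(U_{0i})\approx\ell_i\approx\Theta_1(U_{1i}).\tag{B.3}$$

*Step 2: the first inversion.* Apply (A.7) to $\zeta_0$ on the untreated cells, and then to $\zeta_1$ on the treated cells. Each application leaves $\xi(1)$ and the other cells unchanged. Call the resulting process $\xi^1$. By (B.3),
$$U_{di}\approx\ell_i-t\zeta_d(\ell_i;\xi^1).\tag{B.4}$$

For $\ell\in[0,1]$, choose $u_d\in[0,1]$ with $\Theta_d(u_d)=\ell$. Consider individuals with $D_i=d$. By (A.2) and (B.3), the conditions $\ell_i\le\ell$ and $U_i\le u_d$ can disagree only if $U_i\approx u_d$. Using (B.1), (A.1) and (A.7), we get
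$$\frac1n\sum_i\mathbb 1(\ell_i\le\ell)\approx\sum_{d,z}\{H_{dz}(u_d)+t\xi_{dz}(u_d)\}\approx\ell+t\zeta_*(\ell;\xi^1),\tag{B.5}$$
where
$$\zeta_*:=\beta_1-(1-m)\zeta_0-m\zeta_1$$
is a clock perturbation on all cells.

*Step 3: the second inversion.* Let $\iota$ sort the $\ell_i$ in increasing order, and put $i=\iota(\lceil n\tau\rceil)$. The number $\tau$ lies between the left limit and the value at $\ell_i$ of the empirical CDF in (B.5). The right side of (B.5) is continuous and vanishes at $0$. Hence
$$\ell_i+t\zeta_*(\ell_i;\xi^1)\approx\tau .$$
Apply (A.7) to $\xi^1$ and $\zeta_*$, obtaining $\xi^2$. Together with (B.4), this gives
$$U_{di}\approx\tau-t(\zeta_*+\zeta_d)(\tau;\xi^2).$$
By (B.2),
$$\zeta_*+\zeta_0=\beta_1+m\beta_2/c,\qquad\zeta_*+\zeta_1=\beta_1-(1-m)\beta_2/c .$$
Expanding $q_1(U_{1i})-q_0(U_{0i})$ around $\tau$ now yields
$$\theta_n(\tau):=\widehat\Delta_{\iota(\lceil n\tau\rceil)}\approx\delta(\tau)+t\,\mathbb G(\tau;\xi^2).\tag{B.6}$$
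The two settings give the two assertions. ∎

**Proof of Theorem 1.** *Parts (i) and (iii).* The critical values form a compact set, so some closed uniform neighborhood $\mathcal V'$ of $\mathcal V$ avoids them. The compact set $\delta^{-1}(\mathcal V')$ is contained in a finite union $E$ of disjoint closed intervals on which $|\delta'|$ is bounded away from zero.

Two consequences follow, uniformly in $v\in\mathcal V$. The set $\{\delta\le v\}$ is a union of boundedly many intervals. For small $r$, the set $\{|\delta-v|\le r\}$ is a union of boundedly many intervals of length $O(r)$. In addition, (3) is a bounded linear map from $C[0,1]$ to $\ell^\infty(\mathcal V)$, so $\mathbb F$ is tight and Gaussian.

Extend $1/\delta'$ from $E$ to a continuous function $A$ on $[0,1]$, Lipschitz in the strong setting. Apply (A.7) to $\xi^2$ and $\zeta:=A\mathbb G$, obtaining $\xi^3$. Let $\Theta$ be $\mathrm{id}+t\zeta(\cdot;\xi^2)$, truncated to $[0,1]$. By (A.2) and (A.7),
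$$\lambda\{\Theta<\ell\}\approx\lambda\{\Theta\le\ell\}\approx\ell-tA(\ell)\,\mathbb G(\ell;\xi^3),\qquad\ell\in[0,1].\tag{B.7}$$

On $E$, (B.6) gives $\theta_n\approx\delta\circ\Theta$. Off $E$, both functions are on the same side of every $v\in\mathcal V$. So the conditions $\theta_n\le v$ and $\delta\circ\Theta\le v$ can disagree only where $\Theta$ lies in one of boundedly many intervals of length $\approx0$. By (B.7) and (A.1), that set has measure $\approx0$. Hence
$$\widehat F(v)=\lambda\{\theta_n\le v\}\approx\lambda\{\delta\circ\Theta\le v\}.$$

Now apply (B.7) to each interval of $\{\delta\le v\}$. The right end points in $(0,1)$ are the roots of $\delta=v$ with $\delta'>0$, and the left end points in $(0,1)$ are the roots with $\delta'<0$. Since $\mathbb G$ vanishes at $0$ and $1$,
$$\widehat F(v)\approx F(v)+t\,\mathbb F(v;\xi^3)\qquad\text{uniformly on }\mathcal V.\tag{B.8}$$
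In the strong setting, this is (iii). In the weak setting, $\xi^3=\xi$, and it gives (i).

*Part (ii).* Use the almost sure version of the weak setting. Choose a compact interval $I\subset(0,1)$ whose interior contains $\delta^{-1}(v)$. By (B.6), for large $n$,
$$\widehat F(v)\le F(v-t)\ \text{ on }\{\min\nolimits_I\mathbb G>1\},\qquad\widehat F(v)\ge F(v+t)\ \text{ on }\{\max\nolimits_I\mathbb G<-1\}.$$
Both events have positive probability, because $a>0$ and $\mathbb B_2$ is independent of $\mathbb B_1$. Since $v$ is critical, $\{F(v+t)-F(v-t)\}/t\to\infty$. Along a subsequence, therefore, $|S_F(v)|\to\infty$ on one of the two events.

*Part (iv).* The idea is that $\widehat F$ is monotone, while $F+t\mathbb F_n$ is not. Choose a nondegenerate regular inner interval within $\mathcal V$. Mark off consecutive subintervals of length $h=\omega t^2L^2$, for a small constant $\omega>0$. Their number is of order $n/\log n$.

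Write $\mathbb B_k(u)=W_k(u)-uW_k(1)$ with independent Brownian motions $W_1,W_2$. The coefficients in (3) are Lipschitz along each branch. So the increment of $\mathbb F$ over the $i$-th subinterval is $\Omega_i+O_p(h)$, uniformly in $i$, where $\Omega_i$ is a linear combination of increments of $W_1$ and $W_2$ over the preimage of that subinterval.

The $\Omega_i$ are independent centered normal variables. The terms in $W_1$ alone give each of them variance at least $h/C$. Since $(n/\log n)\,\bar\Phi(L)\to\infty$, we have $\min_i\Omega_i\le-L\sqrt{h/C}$ with probability tending to one.

The increments of $F$ are at most $Ch$. Thus, with probability tending to one, $F+t\mathbb F$ falls over some subinterval by at least
$$\big(\sqrt{\omega/C}-2C\omega\big)\,t^2L^2,$$
which is a positive multiple of $t^2L^2$ for small $\omega$. The same holds for any copy $\mathbb F_n$. Since $\widehat F$ is nondecreasing, such a fall is at most $2t\|S_F-\mathbb F_n\|_{\mathcal V}$. ∎

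## Appendix C Remaining proofs

**Proof of Corollary 1.** By Theorem 1(iii), it suffices to show that $\|\mathbb F\|_{\mathcal V}$ has a bounded density. Choose $k\in C^1[0,1]$ with $k(0)=k(1)=0$ that equals $\mathrm{sgn}(\delta')$ on the range of the first branch and vanishes on the ranges of the others.

The variable $N:=\int k'\,d\mathbb B_1/\|k'\|_{L^2}$ is standard normal and independent of $\mathbb B_1-Nk/\|k'\|_{L^2}$. Hence $\mathbb F=\mathbb F^\perp+N/\|k'\|_{L^2}$ on $\mathcal V$, with $\mathbb F^\perp$ independent of $N$. Given $\mathbb F^\perp$, both $\sup_{\mathcal V}\mathbb F$ and $\sup_{\mathcal V}(-\mathbb F)$ are normal with a fixed positive variance. Their maximum has density at most $\|k'\|_{L^2}$. ∎

**Proof of Corollary 2.** Take a regular inner interval $\mathcal V$ that contains $Q(\mathcal T)$ in its interior. On $\mathcal V$, the density $f$ is positive and Lipschitz. By (B.6), $v:=\widehat Q(\tau)$ is within $CtL$ of $Q(\tau)$. From $\widehat F(v-)\le\tau\le\widehat F(v)$ and (B.8),
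$$v+t\,\mathbb F_n(v)/f(v)\approx Q(\tau),\qquad\tau\in\mathcal T.$$

Let $\mathbb B_1,\mathbb B_2$ be the bridges that generate $\mathbb F_n$. After $\mathcal V$ is rescaled to $[0,1]$, the process $(\mathbb B_k\circ u_j)_{j,k}$ is of bridge type. Here $\Xi$ collects its values at the ends of $\mathcal V$, and decreasing branches are handled by time reversal.

Multiply $\mathbb F_n/f$ by a Lipschitz function that equals one near $Q(\mathcal T)$ and vanishes at the ends of $\mathcal V$. The product is a clock perturbation. Lemma 4 gives a copy $\mathbb F_n'$ of $\mathbb F$ with
$$\widehat Q(\tau)\approx Q(\tau)-t\,\mathbb F_n'(Q(\tau))/f(Q(\tau)).\qquad∎$$

**Proof of Theorem 2.** *Part (i).* On a product space, take two independent sequences of uniform empirical processes $\alpha_n$ and $\alpha_n'$ that converge uniformly, almost surely, to bridges. Let $P$ be the CDF of $U+2D+4Z$. Generate the sample from the first sequence, and the bootstrap sample from the second, by quantile transformations. Their empirical CDFs satisfy
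$$\widehat P=P+t\,\alpha_n\circ P,\qquad\widehat P^\dagger=\widehat P+t\,\alpha_n'\circ\widehat P .$$

Almost surely, both samples are in the weak setting, with limits $\xi$ and $\xi+\xi'$. Here $\xi'$ is a copy of $\xi$ that depends only on the second factor. By (B.8) and linearity, $\|S_F^\dagger-\mathbb F(\cdot;\xi')\|_{\mathcal V}\to0$ almost surely. Integrating over the second factor shows that the bounded Lipschitz distance between the conditional law of $S_F^\dagger$ and the law of $\mathbb F$ tends to zero.

*Part (ii).* Whp, the density estimates and the sample frequencies have errors $O(r_n)$. The functions inverted in (4) have Lipschitz derivatives bounded away from zero, and the true $f_{dz}$ are Lipschitz. Working through (4) and (2) in order therefore gives
$$\|\widetilde\delta-\delta\|+\|\widetilde\delta'-\delta'\|+\|\widetilde a-a\|\le Cr_n .$$
Fix such a sample. On $\mathcal V$, the branches $\widetilde u_j$ of $\widetilde\delta$ correspond one to one to the $u_j$. They and their derivatives differ from those of $\delta$ by $O(r_n)$.

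Define $\chi(u_j(v)):=\widetilde u_j(v)$, $\chi(0):=0$ and $\chi(1):=1$, and interpolate linearly elsewhere. Then $|\chi'-1|\le Cr_n$. For a Brownian motion $W$, the process $W\circ\chi$ has the law of $\int_0^\cdot\sqrt{\chi'}\,dW$, which is whp within $Cr_nL$ of $W$. So each time-changed bridge in $\widetilde{\mathbb F}$ can be coupled with a standard bridge to that accuracy. The coefficients of $\widetilde{\mathbb F}$ and $\mathbb F$ differ by $O(r_n)$. Hence these two processes can be coupled within $Cr_nL$ whp.

Let $G$ be the CDF of $\|\mathbb F\|_{\mathcal V}$, which is Lipschitz by the proof of Corollary 1. The conditional CDF of $\|\widetilde{\mathbb F}\|_{\mathcal V}$ is then within $\eta_n:=Cr_nL$ of $G$. We may assume that $\eta_n$ is small, since otherwise there is nothing to prove. Whp, $\widetilde s_{1-\alpha}$ lies between the nonrandom numbers $G^{-1}(1-\alpha\pm2\eta_n)$. Applying Corollary 1 at these two numbers proves the claim. ∎

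**Proof of Corollary 3.** Let $\widehat w_x$ be the sample shares and $S_{F,x}$ the within-cell processes. Then
$$S_F=\sum_x\big\{\sqrt{\widehat w_x}\,S_{F,x}+\sqrt n(\widehat w_x-w_x)F_x\big\}.$$
By KMT, $\sqrt n(\widehat w_x-w_x)=N_x+O(tL^2)$ whp, jointly in $x$. Given the counts and $(N_x)$, apply Theorem 1(iii) independently in each cell. The conditional laws of the resulting $\mathbb F_x$ do not depend on the conditioning variables, which gives the stated independence. Finally, $|\sqrt{\widehat w_x}-\sqrt{w_x}|\,\|\mathbb F_x\|_{\mathcal V}\le CtL^2$ whp. ∎
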